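\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.25in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\kl}{\mathrm{kl}}

\title{Higher-Order Global Gradients:\\ The Minimax Regret of Non-Convex Bandits with Multi-Point Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In bandit optimization with multi-point feedback, a learner evaluates each loss function at $m$ points and pays the average of the values. For non-convex Lipschitz losses on $[0,1]^d$, two evaluations were recently shown to give $\widetilde O(\sqrt T)$ regret when $d\le2$. No further improvement of the exponent was known for any fixed number of evaluations. We determine the minimax regret, up to logarithmic factors, for every dimension $d$, every H\"older smoothness $\beta>0$ and every $m\ge1$. It is
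\[
\sqrt T+T\,(mT)^{-\beta/(d+2\beta-2\kappa)},\qquad \kappa=\min\{\beta,m-1\}.
\]
Each extra evaluation thus removes two dimensions from the one-point rate until the smoothness is exhausted. For fixed $m$, regret $\widetilde O(\sqrt T)$ is possible exactly when $\min\{\beta,m-1\}\ge d/2$. The upper bound holds with high probability against adaptive adversaries. The lower bound holds for i.i.d.\ losses, even if evaluations are free. We also show that two-point Lipschitz bandits in the plane have regret $\Omega(\sqrt{T\log T})$. The algorithm uses divided differences, whose first-order case is the global gradient, the secant slope between two arbitrary points that Achour used for global minimization on an interval.
\end{abstract}

\section{Introduction}
Many systems can be tested at several settings under identical conditions. An engineer can run a simulator on several designs with one random seed. A platform can offer several prices in the same market, and a network operator can try several routing rules under the same traffic. The conditions change from one trial to the next, and the cost is rarely a convex function of the setting.

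In machine learning this situation is modeled by bandit optimization with multi-point feedback \cite{adx}. In round $t=1,\dots,T$, an adversary who knows the past chooses a loss $f_t:[0,1]^d\to[-1,1]$. The learner chooses $m$ points $x_{t,1},\dots,x_{t,m}$ simultaneously, observes the $m$ values of $f_t$, and pays their average. Its regret against the global minimum is
\[
R_T=\sum_{t=1}^T\frac1m\sum_{i=1}^m f_t(x_{t,i})-\min_{x\in[0,1]^d}\sum_{t=1}^Tf_t(x).
\]
For convex Lipschitz losses, two points give regret $O(\sqrt T)$ in any fixed dimension. For non-convex Lipschitz losses, Eldowa et al.\ \cite{eldowa} reached this rate, up to logarithms, in dimensions one and two. Eldowa and Gaillard \cite{eg} ask when two-point feedback recovers the $\sqrt T$ rate in nonparametric problems, and they give sufficient conditions. These works leave open whether the two-point rates are optimal, whether a third point improves the exponent, and whether a fixed number of points can give $\sqrt T$ regret for smooth losses above dimension two.

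The main contribution of this article is the minimax exponent for H\"older losses, for all dimensions, smoothness levels and numbers of points. Our starting point is the Super Gradient Descent method of Achour \cite{achour}. It replaces the derivative by the \emph{global gradient} $(f(y)-f(x))/(y-x)$, which is bounded for a Lipschitz function however far apart the points are, and it moves one point by small steps toward the other. We also compare distant points, but measure differences of higher order. The learner draws two points from its current distribution, and takes a few very small steps from one of them along the chord that joins them. The resulting points are collinear, so $k+1$ of them suffice to cancel every polynomial of degree below $k$ in $d$ variables. Each point is also next to one that the learner wanted to play, so the measurement adds almost no loss. Conversely, an interpolation bound shows that a random polynomial of degree $m-1$ can mask a small perturbation at any $m$ points. This gives the matching lower bound.

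\section{State of the Art}
We review the relevant methods and their guarantees. Throughout, $\widetilde O$ and $\widetilde\Theta$ hide powers of $\log T$ and constants depending on the dimension and the smoothness.

\subsection{One-Point Continuum-Armed Bandits}
With one evaluation per round, discretization gives the optimal rate $T^{(d+1)/(d+2)}$ for Lipschitz losses \cite{kleinberg,ksu}. For stochastic $\beta$-H\"older problems, local polynomial models give \cite{lws}
\[
\E R_T=\widetilde O\big(T^{(d+\beta)/(d+2\beta)}\big),
\]
with regret measured against the minimizer of the mean loss. Zhang et al.\ \cite{zhang} obtain the same exponent for adversarial losses in a Mat\'ern space of smoothness $\beta$.

\textbf{Pros}: Optimal exponents, with a gain from higher smoothness.

\textbf{Cons}: The exponent exceeds $1/2$ for every finite $\beta$.

\subsection{Multi-Point Methods for Convex Losses}
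For a random unit vector $u$ and a small $h$, the estimate
\[
\frac{d}{2h}\big(f_t(x+hu)-f_t(x-hu)\big)u
\]
is bounded independently of $h$. Gradient descent with this estimate has $O(\sqrt T)$ regret \cite{adx,shamir}.

\textbf{Pros}: Two points already give the full-information exponent.

\textbf{Cons}: The comparison with the global minimum depends on convexity.

\subsection{Hierarchical Two-Point Methods}
A second observation lets a learner exploit a small range of losses \cite{thune}, which one observation cannot do \cite{gl}. Eldowa et al.\ \cite{eldowa} apply this at all scales of a tree. They draw one action from the current distribution, draw another from that distribution conditioned on a cell containing the first, and telescope the differences across levels. For Lipschitz losses they obtain
\[
\E R_T=\widetilde O\big(\max\{\sqrt T,\;T^{1-1/d}\}\big).
\]
Eldowa and Gaillard \cite{eg} extend this to contextual problems. These are the closest earlier works, and we adopt their sampling scheme.

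\textbf{Pros}: No convexity is needed, and both points are paid for.

\textbf{Cons}: Only first differences are used. The $m$-point version in \cite{eldowa} samples more levels of the tree, which leaves the exponent unchanged.

\subsection{Multilevel Estimation and Derivative Data}
Multilevel Monte Carlo estimates a function $x\mapsto\E f(x)$ by evaluating each random sample on a whole grid, with fewer samples on finer grids \cite{hs}. In nonparametric regression, observations of derivatives can reduce the effective dimension \cite{hy}.

\textbf{Pros}: Smoothness is converted into smaller variance.

\textbf{Cons}: These are estimation results. They do not charge for the points evaluated or address a fixed budget of values per sample.

\subsection{Super Gradient Descent}
Achour \cite{achour} keeps two endpoints of an interval and moves the worse one inward, with a step governed by
\[
F(x,y)=\frac{f(y)-f(x)}{y-x}.
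\]

\textbf{Pros}: Distant regions are compared without evaluating the function between them.

\textbf{Cons}: The method treats one fixed function of one variable.

\medskip
None of these results determines the value of $m$ evaluations of a changing non-convex loss. We do so in the next section. From \cite{achour} we take the notion of a global gradient; our proofs do not use its convergence theorem.

\section{Methodology}
We first construct the algorithm, then prove its guarantee, and finally prove the lower bounds.

Let $\|\cdot\|$ be the maximum norm on $\mathbb R^d$. For $\beta>0$, let $\ell=\lceil\beta\rceil-1$ and
\[
\|f\|_\beta=\max\Big\{\max_{|\alpha|\le\ell}\sup_x|\partial^\alpha f(x)|,\ \max_{|\alpha|=\ell}\sup_{x\ne y}\frac{|\partial^\alpha f(x)-\partial^\alpha f(y)|}{\|x-y\|^{\beta-\ell}}\Big\},
\]
where $x,y$ range over $[0,1]^d$. The losses belong to $\cH_\beta=\{f:\|f\|_\beta\le1\}$, and the learner knows $\beta$ and $T\ge2$. Every $f\in\cH_\beta$ satisfies
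\begin{equation}\label{eq:modulus}
|f(x)-f(y)|\le d\,\|x-y\|^{\min\{\beta,1\}}.
\end{equation}
We use the notation
\[
\kappa=\min\{\beta,m-1\},\qquad k=\lceil\kappa\rceil,\qquad \gamma=\frac{\beta}{d+2\beta-2\kappa}.
\]
Note that $k+1\le m$ and $k-1\le\ell$. The letters $c,C$ denote positive constants that depend only on $d$ and $\beta$. For a given $\beta$, the quantity $\kappa$ takes finitely many values, so these constants can absorb any dependence on $\kappa$.

\subsection{Implementation with Higher-Order Global Gradients}
An ordinary finite difference between distant points $x$ and $y$ evaluates the function at equally spaced points between them. These points may have large loss even when $x$ and $y$ are both good. We therefore place all the additional points near $y$.

Put $\theta=\kappa-k+1\in(0,1]$ and $\tau=T^{-1/\theta}/(k+1)$. We define the unnormalized \emph{global gradient of order $k$} by
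\begin{equation}\label{eq:G}
Gf(x,y)=f(x)-\sum_{i=0}^{k-1}w_i\,f\big(y+i\tau(x-y)\big),\qquad
w_i=\prod_{\substack{0\le j<k\\ j\ne i}}\frac{1-j\tau}{(i-j)\tau}.
\end{equation}
The $w_i$ are the Lagrange weights for extrapolating from $0,\tau,\dots,(k-1)\tau$ to $1$. For $k=0$ we have $Gf(x,y)=f(x)$. For $k=1$ we have $Gf(x,y)=f(x)-f(y)$, which in one dimension is $(x-y)F(x,y)$. In general $Gf$ is a multiple of a $k$-th divided difference along the chord.

Let $P_yf$ be the Taylor polynomial of $f$ of degree $k-1$ at $y$, with $P_yf=0$ if $k=0$. Put $A=2e^d(\ell+1)^{\ell+2}$, and use the convention $0^0=1$.

\begin{lemma}\label{lem:G}
For all $f\in\cH_\beta$ and $x,y\in[0,1]^d$,
\[
|Gf(x,y)|\le A\|x-y\|^\kappa,\qquad \big|Gf(x,y)-\big(f(x)-P_yf(x)\big)\big|\le A/T .
\]
\end{lemma}
\begin{proof}
The case $k=0$ is immediate. For $k\ge1$, either $\kappa=k\le\ell$, or $\kappa=\beta$ and $k-1=\ell$. In both cases Taylor's theorem shows that $r=f-P_yf$ satisfies $|r(z)|\le e^d\|z-y\|^\kappa$. The restriction of $P_yf$ to a line has degree at most $k-1$, so it is extrapolated exactly and $Gf(x,y)=Gr(x,y)$. Since $|w_i|\le\tau^{1-k}$,
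\[
|Gf(x,y)-r(x)|\le k\tau^{1-k}e^d\big(k\tau\|x-y\|\big)^\kappa\le\tfrac A2\,\tau^\theta\|x-y\|^\kappa .
\]
Both claims follow, because $\tau^\theta\le1/T$ and $e^d\le A/2$.
\end{proof}

\paragraph{Cells and grid.} Fix a confidence parameter $\delta\in(0,1)$ and put $\Lambda=\log(eT/\delta)$. Let $J\ge0$ be the smallest integer such that
\begin{equation}\label{eq:J}
2^{-J\beta}\le\max\big\{(\Lambda/(mT))^\gamma,\ 1/T\big\}.
\end{equation}
The cells of level $j$ are the $2^{jd}$ dyadic cubes of side $2^{-j}$. Let $\cG$ be the set of centers of the cells of level $\lceil\log_2T/\min\{\beta,1\}\rceil$. This level is at least $J$, and $\log|\cG|\le C\log T$. For $x\in\cG$ and $j\le J$, let $Q_j(x)$ be the cell of level $j$ containing $x$. For $0\le j\le J$, put
\[
\sigma_j=2^{1+\beta}A\,2^{-j\kappa},\qquad S=\sum_{j=0}^J\sigma_j2^{jd/2},\qquad q_j=\sigma_j2^{jd/2}/S .
\]

\paragraph{Local polynomial models.} Let $V_j\subseteq\mathbb R^{\cG}$ be the space of functions that agree, on each cell of level $j$, with a polynomial of degree at most $\ell$. Each cell contributes at most $D=\binom{d+\ell}{d}$ dimensions.

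Let $p$ be a distribution on $\cG$ with full support, and write $\langle p,g\rangle=\sum_xp(x)g(x)$. Choose an $L^2(p)$-orthonormal basis $(e_i)$ of $V_j$, each of whose members is supported on one cell, and set
\[
K_j(x,y)=\sum_ie_i(x)e_i(y).
\]
Then $\Pi_jg(x)=\sum_yp(y)K_j(x,y)g(y)$ is the orthogonal projection of $g$ onto $V_j$.

\paragraph{A probe.} Given $p$, a probe of a loss $f$ uses $k+1$ evaluations as follows.
\begin{enumerate}
\item Draw $X\sim p$ and $I\sim q$ independently. Draw $H$ uniformly from $\{I-1,I\}$.
\item If $0\le H<J$, draw $Y$ from $p$ conditioned on $Q_H(X)$. Otherwise put $Y=X$.
\item Play $X$ and the $k$ points $Y+i\tau(X-Y)$, $0\le i<k$.
\item Put $U=f(X)$ if $H=-1$, $U=Gf(X,Y)$ if $0\le H<J$, and $U=0$ if $H=J$. Put $Z=2U$ if $H=I-1$, and $Z=-2U$ if $H=I$.
\item Return the function $\tilde f(x)=Z\,K_I(x,X)/q_I$ on $\cG$.
\end{enumerate}
The points do not depend on the observed values, so several probes can be played simultaneously. We will show that the bias and the second moment of $\tilde f(x)$ are at most
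\begin{equation}\label{eq:av}
a(x)=2\sum_{j=0}^J\varepsilon_j\,p(Q_j(x))K_j(x,x),\qquad
v(x)=\sum_{j=0}^J\frac{\sigma_j^2}{q_j}K_j(x,x),
\end{equation}
where $\varepsilon_j=2A/T+A2^{-J\beta}\mathbf 1\{j=J\}$. The learner can compute both from $p$.

Algorithm~\ref{alg} feeds these estimates to exponential weights. Step 5 of the probe is the least-squares estimator of linear bandits \cite{dhk}, and subtracting a bonus is a standard way to obtain high-probability bounds \cite{auer,bartlett}. We clip the estimates because bounding them through uniform exploration would cost too much.

\begin{algorithm}[H]
\caption{Exponential Weights with Global Gradients}\label{alg}
\begin{algorithmic}
\State \textbf{Input:} $d$, $\beta$, $m$, $T$, $\delta$
\State \textbf{Initialize:} $n=\lfloor m/(k+1)\rfloor$, $\eta=\min\big\{\tfrac15,\sqrt{\Lambda/(T(4+DS^2/n))}\big\}$, $p_1$ uniform on $\cG$
\For{$t=1,\dots,T$}
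\State Play $n$ independent probes based on $p_t$, and draw any remaining points from $p_t$
\State Let $\hat f_t$ be the average of the $n$ returned functions
\State Let $\bar f_t$ be $\hat f_t$ clipped to $[-1/\eta,1/\eta]$
\State Compute $a_t,v_t$ from $p_t$ by \eqref{eq:av}, and set $b_t=a_t+\eta(4+v_t/n)$
\State Set $s_t(x)=\bar f_t(x)-2b_t(x)$ if $b_t(x)\le1$, and $s_t(x)=-1$ otherwise
\State Set $p_{t+1}(x)\propto p_t(x)\exp(-\eta s_t(x))$
\EndFor
\end{algorithmic}
\end{algorithm}

For fixed $d$ and $\beta$, the number of arithmetic operations is polynomial in $T$ and $m$.

\subsection{Theoretical Regret Guarantee}

\begin{theorem}\label{thm:upper}
Let $d,m\ge1$, $\beta>0$, $T\ge2$ and $\delta\in(0,1)$. Against any adaptive adversary with losses in $\cH_\beta$, Algorithm~\ref{alg} satisfies, with probability at least $1-\delta$,
\[
R_T\le C\Big(\sqrt{T\Lambda}+\omega\,T\Big(\frac{\Lambda}{mT}\Big)^{\gamma}\Big).
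\]
Here $\Lambda=\log(eT/\delta)$, and $\omega=\log(eT)$ if $d=2\kappa$ while $\omega=1$ otherwise.
\end{theorem}

\begin{proof}
Since $R_T\le2T$, we may assume $\Lambda\le T$. The proof has three parts: the analysis of one probe, the analysis of the weights, and the cost of the points actually played.

\medskip\noindent\textbf{Part 1: one probe.} Fix $f\in\cH_\beta$ and $p$ with full support. We prove that
\begin{gather}
|\E\tilde f(x)-f(x)|\le a(x),\qquad \E\tilde f(x)^2\le v(x)\qquad(x\in\cG),\label{eq:point}\\
\langle p,a\rangle\le2D\sum_{j=0}^J\varepsilon_j,\qquad\langle p,v\rangle\le DS^2.\label{eq:avg}
\end{gather}

Define $u_{-1}=f$, $u_J=0$, and
\[
u_j(x)=\E_{Y\sim p(\cdot\mid Q_j(x))}\,Gf(x,Y)\qquad(0\le j<J).
\]
Put $g_j=u_{j-1}-u_j$. By telescoping and by the definition of the probe,
\begin{equation}\label{eq:tel}
f=\sum_{j=0}^Jg_j\ \text{ on }\cG,\qquad \E[Z\mid X=x,I=j]=g_j(x).
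\end{equation}
A cell of level $j$ has diameter $2^{-j}$. Lemma~\ref{lem:G}, together with $|f|\le1$ when $H=-1$, therefore gives $|Z|\le\sigma_I$.

We next show that $g_j$ is within $\varepsilon_j$ of $V_j$ in the uniform norm. Define $\bar P_{-1}=0$, $\bar P_J=f$, and
\[
\bar P_j(x)=\E_{Y\sim p(\cdot\mid Q_j(x))}\,P_Yf(x)\qquad(0\le j<J).
\]
This is an averaged Taylor polynomial in the sense of \cite{ds}, with the learner's distribution as the weight. The law of $Y$ is the same for all $x$ in a cell, and $k-1\le\ell$. Hence $\bar P_j\in V_j\subseteq V_{j+1}$ for $0\le j<J$. Lemma~\ref{lem:G} gives $|u_j-(f-\bar P_j)|\le A/T$ for $-1\le j\le J$, so
\[
|g_j-(\bar P_j-\bar P_{j-1})|\le2A/T\qquad(0\le j\le J).
\]
For $j<J$, the function $\bar P_j-\bar P_{j-1}$ lies in $V_j$. For $j=J$, Taylor expansion of degree $\ell$ in each cell shows that $\bar P_J=f$ is within $A2^{-J\beta}$ of $V_J$. In every case there is thus a function $r_j$ with $g_j-r_j\in V_j$ and $|r_j|\le\varepsilon_j$.

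The kernel $K_j(x,y)$ vanishes unless $y\in Q_j(x)$. Orthonormality gives, for each cell $Q$ of level $j$,
\begin{equation}\label{eq:K}
\sum_yp(y)K_j(x,y)^2=K_j(x,x),\qquad\sum_{x\in Q}p(x)K_j(x,x)\le D .
\end{equation}
Put $\rho_j(x)=p(Q_j(x))K_j(x,x)$. Since $\Pi_j$ reproduces constants, the Cauchy--Schwarz inequality yields
\[
1\le\sum_yp(y)|K_j(x,y)|\le\sqrt{\rho_j(x)} .
\]
It follows that
\[
|\Pi_jg_j(x)-g_j(x)|=|\Pi_jr_j(x)-r_j(x)|\le\varepsilon_j\Big(\sqrt{\rho_j(x)}+1\Big)\le2\varepsilon_j\rho_j(x).
\]
By \eqref{eq:tel}, $\E\tilde f=\sum_j\Pi_jg_j$, and the first inequality in \eqref{eq:point} follows by summing. The second follows from $|Z|\le\sigma_I$ and \eqref{eq:K}:
\[
\E\tilde f(x)^2\le\sum_j\frac{\sigma_j^2}{q_j}\sum_yp(y)K_j(x,y)^2=v(x).
\]
Finally, \eqref{eq:K} gives $\langle p,\rho_j\rangle\le\sum_Qp(Q)D=D$ and $\sum_xp(x)K_j(x,x)\le D2^{jd}$. Since $\sum_j\sigma_j^22^{jd}/q_j=S^2$, we obtain \eqref{eq:avg}.

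\medskip\noindent\textbf{Part 2: the weights.} Let $\E_t$ denote expectation given the past and $f_t$. Fix $x\in\cG$ and omit it from the notation.

Suppose first that $b_t\le1$. Then $a_t\le1$, so $|\E_t\hat f_t|\le2$. The probes are conditionally independent, hence $\E_t\hat f_t^2\le4+v_t/n$. Clipping satisfies $|\bar f_t-\hat f_t|\le\eta\hat f_t^2$ and $|\bar f_t|\le|\hat f_t|$. Therefore
\[
|\E_t\bar f_t-f_t|\le b_t,\qquad\eta\,\E_t\bar f_t^2\le b_t .
\]
Using $e^z\le1+z+z^2$ for $|z|\le1$, we get $\E_te^{\pm\eta\bar f_t}\le\exp(\pm\eta f_t+2\eta b_t)$. Since $s_t=\bar f_t-2b_t$, this implies
\begin{equation}\label{eq:mgf}
\E_te^{\eta(s_t-f_t)}\le1,\qquad\E_te^{-\eta s_t}\le\exp\big(-\eta f_t+4\eta\min\{b_t,1\}\big).
\end{equation}
If instead $b_t>1$, then $s_t=-1$, and both inequalities hold because $|f_t|\le1$.

By the first inequality, Markov's inequality and a union bound, with probability at least $1-\delta/3$,
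\begin{equation}\label{eq:opt}
\sum_ts_t(x)\le\sum_tf_t(x)+\frac{\log(3|\cG|/\delta)}{\eta}\qquad\text{for all }x\in\cG .
\end{equation}

Let $\Psi_t=|\cG|^{-1}\sum_x\exp(-\eta\sum_{i\le t}s_i(x))$. Then $\Psi_0=1$ and $\Psi_t/\Psi_{t-1}=\langle p_t,e^{-\eta s_t}\rangle$. The last exponent in \eqref{eq:mgf} has absolute value at most $5\eta\le1$. Also $25\eta^2\le7\eta b_t$, because $b_t\ge4\eta$. Hence
\[
\E_t\frac{\Psi_t}{\Psi_{t-1}}\le1-\eta\langle p_t,f_t\rangle+4\eta\langle p_t,b_t\rangle+25\eta^2\le\exp\big(-\eta\langle p_t,f_t-11b_t\rangle\big).
\]
So $\Psi_T\exp(\eta\sum_t\langle p_t,f_t-11b_t\rangle)$ has expectation at most $1$, and it is at most $3/\delta$ with probability at least $1-\delta/3$. Moreover, $\Psi_T\ge|\cG|^{-1}\exp(-\eta\sum_ts_t(x))$ for each $x$. Combining these facts with \eqref{eq:opt}, we have with probability at least $1-2\delta/3$
\begin{equation}\label{eq:ew}
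\sum_t\langle p_t,f_t\rangle-\min_{x\in\cG}\sum_tf_t(x)\le11\sum_t\langle p_t,b_t\rangle+\frac{2\log(3|\cG|/\delta)}{\eta}.
\end{equation}

\medskip\noindent\textbf{Part 3: the points played.} In each probe $X$ has law $p_t$. So does $Y$, because resampling within the cell of $X$ preserves $p_t$. When $k\ge1$, the other points played are within $k\tau\le T^{-1/\theta}$ of $Y$, and $\theta\le\min\{\beta,1\}$. By \eqref{eq:modulus},
\[
\E_t\frac1m\sum_if_t(x_{t,i})\le\langle p_t,f_t\rangle+\frac dT .
\]
By the Azuma--Hoeffding inequality, with probability at least $1-\delta/3$ the total payment is at most $\sum_t\langle p_t,f_t\rangle+d+\sqrt{2T\log(3/\delta)}$. By \eqref{eq:modulus} again, restricting the comparator to $\cG$ costs at most $d$.

From \eqref{eq:avg},
\[
\sum_t\langle p_t,b_t\rangle\le4AD(J+1)+2AD\,T2^{-J\beta}+\eta T(4+DS^2/n).
\]
We insert this and the value of $\eta$ in \eqref{eq:ew}. Since $n\ge m/(2k+2)$ and $J+1+\log(3|\cG|/\delta)\le C\Lambda\le C\sqrt{T\Lambda}$, with probability at least $1-\delta$,
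\[
R_T\le C\Big(\sqrt{T\Lambda}+T2^{-J\beta}+TS\sqrt{\Lambda/(mT)}\Big).
\]
By \eqref{eq:J}, $T2^{-J\beta}\le1+T(\Lambda/(mT))^\gamma$. It remains to bound the last term, using $S\le C\sum_{j\le J}2^{j(d/2-\kappa)}$.
\begin{itemize}
\item If $d<2\kappa$, then $S\le C$, and the term is at most $C\sqrt{T\Lambda}$.
\item If $d=2\kappa$, then $S\le C\log(eT)$ and $\gamma=1/2$, which gives the stated bound.
\item If $d>2\kappa$, the minimality of $J$ and $\Lambda\le mT$ give $2^J\le2(mT/\Lambda)^{\gamma/\beta}$. Since $(d/2-\kappa)\gamma/\beta=1/2-\gamma$, we get $S\le C(mT/\Lambda)^{1/2-\gamma}$. The term is then at most $CT(\Lambda/(mT))^\gamma$.\qedhere
\end{itemize}
\end{proof}

\subsection{Theoretical Optimality Guarantee}
We prove the lower bounds for a more powerful learner. In each round, a \emph{learner with free evaluations} chooses $m$ query points and a probability measure $\mu_t$ on $[0,1]^d$. It then observes $f_t$ at the query points and pays $\int f_t\,d\mu_t$. Our original protocol is the case where $\mu_t$ is the empirical measure of the queries.

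We need an interpolation bound that does not deteriorate when points approach each other. Such bounds are known from Kergin interpolation \cite{kergin}, and induction gives a short proof of the one we use. Write $|g|_s=\max_{|\alpha|\le s}\sup|\partial^\alpha g|$. For a polynomial $P$, let $[P]$ be the sum of the absolute values of its coefficients.

\begin{lemma}\label{lem:interp}
Let $g$ be smooth on $[0,1]^d$ and let $x_1,\dots,x_m\in[0,1]^d$. There is a polynomial $P$ of degree at most $m-1$ with $P(x_i)=g(x_i)$ for all $i$ and $[P]\le(2d+1)^{m-1}|g|_{m-1}$.
\end{lemma}
\begin{proof}
For $m=1$, take the constant $g(x_1)$. For $m\ge2$, write
\[
g(x)=g(x_1)+\sum_{i=1}^d(x-x_1)_i\,F_i(x),\qquad F_i(x)=\int_0^1\partial_ig\big(x_1+s(x-x_1)\big)\,ds .
\]
In one dimension, $F_1(x)$ is the global gradient of $g$ between $x_1$ and $x$. Differentiating under the integral gives $|F_i|_{m-2}\le|g|_{m-1}$. By induction, there are polynomials $P_i$ of degree at most $m-2$ that agree with $F_i$ at $x_2,\dots,x_m$ and satisfy $[P_i]\le(2d+1)^{m-2}|g|_{m-1}$. Then $P(x)=g(x_1)+\sum_i(x-x_1)_iP_i(x)$ agrees with $g$ at all $m$ points, and $[P]\le|g|_0+2\sum_i[P_i]\le(2d+1)^{m-1}|g|_{m-1}$.
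\end{proof}

\begin{theorem}\label{thm:lower}
Let $d,m\ge1$, $\beta>0$ and $T\ge2$, and fix any learner with free evaluations. Each of the following holds for some i.i.d.\ sequence of losses in $\cH_\beta$.
\begin{enumerate}
\item[(a)] $\E R_T\ge c\big(\sqrt T+T(mT)^{-\gamma}\big)$.
\item[(b)] For a given $\delta\in[e^{-T},1/64]$, with probability at least $\delta$,
\[
R_T\ge c\,T\Big(\frac{\log(1/\delta)}{mT}\Big)^\gamma-\sqrt{8T\log(1/\delta)} .
\]
\item[(c)] If $d=2(m-1)$ and $\beta\ge m-1$, then $\E R_T\ge c\sqrt{T\log T}$.
\end{enumerate}
\end{theorem}

\begin{proof}
We first bound the information obtained in one round. We then hide a single bump to prove (a) and (b), and a sum of bumps at many scales to prove (c).

\medskip\noindent\textbf{Part 1: information in one round.} If $m-1>\beta$, put $W=0$. If $m-1\le\beta$, so that $m$ is bounded in terms of $\beta$, put
\[
W(x)=\sum_{|\alpha|\le m-1}\xi_\alpha x^\alpha .
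\]
Here the vector $\xi$ has density $\psi^2$, where $\psi\ge0$ is a fixed smooth even function with support so small that $\|W\|_\beta\le1/2$. For $m=1$ this is a random common offset, as in \cite{gl}.

For a smooth $g$ with $\|g\|_\beta\le1/2$, consider the losses
\[
f_t=W_t-B_tg ,
\]
where the $W_t$ are copies of $W$, the $B_t$ are uniform on $\{0,1\}$, and all are independent. They lie in $\cH_\beta$ and have mean $-g/2$. Let $\Prob_g$ be the resulting law of the learner's choices and observations, and let $\E_g$ be the corresponding expectation.

For fixed queries $\mathbf x=(x_1,\dots,x_m)$, let $\kl(g,\mathbf x)$ be the relative entropy of the observed vector under $g=0$ with respect to its law under $g$. The chain rule gives
\begin{equation}\label{eq:chain}
\KL(\Prob_0\|\Prob_g)=\E_0\sum_t\kl(g,\mathbf x_t).
\end{equation}
If $g$ vanishes at all the queries, then $\kl(g,\mathbf x)=0$. In every case $\kl(g,\mathbf x)\le\log2$, because $B_t=0$ with probability $1/2$.

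Suppose now that $m-1\le\beta$, and that a polynomial $P$ of degree at most $m-1$ agrees with $g$ at the queries. We claim that
\begin{equation}\label{eq:kl}
\kl(g,\mathbf x)\le C[P]^2 .
\end{equation}
Let $\pi$ be the coefficient vector of $P$, and put $\psi_\pi=\psi(\cdot+\pi)$. The two observed vectors are the images of $\xi$ and $\xi-B_t\pi$ under the same linear map. These two random vectors have densities $\psi^2$ and $(\psi^2+\psi_\pi^2)/2$. Data processing and the inequality $\KL\le\chi^2$ give
\[
\kl(g,\mathbf x)\le\int\frac{(\psi^2-\psi_\pi^2)^2}{2(\psi^2+\psi_\pi^2)}\le\int(\psi-\psi_\pi)^2\le\|\pi\|_2^2\int\|\nabla\psi\|_2^2 ,
\]
where $0/0=0$. This proves \eqref{eq:kl}.

Fix a smooth $\varphi:\mathbb R^d\to[0,1]$ with $\varphi(0)=1$ and support in $(-1/2,1/2)^d$. For $0<h\le1$, the bump $\varphi_{z,h}(x)=\varphi((x-z)/h)$ satisfies $\|\varphi_{z,h}\|_\beta\le Ch^{-\beta}$, and $|\varphi_{z,h}|_s\le Ch^{-s}$ for integers $s\le\beta$.

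\medskip\noindent\textbf{Part 2: one bump.} Let $1\le\lambda\le mT$. Divide $[0,1]^d$ into $M^d$ cubes $Q_z$ with centers $z$ and side $h=1/M$, where
\[
M=\big\lceil C_2(mT/\lambda)^{\gamma/\beta}\big\rceil
\]
and $C_2$ is chosen below. Put $g_z=\epsilon\varphi_{z,h}$ with $\epsilon=c_0h^\beta$, where $c_0$ is small enough that $\|g_z\|_\beta\le1/2$ for all $h\le1$. There is a constant $C_1$, independent of $h$, such that
\[
\kl(g_z,\mathbf x)\le C_1h^{2(\beta-\kappa)}\,\mathbf 1\{\text{some query lies in }Q_z\}.
\]
For $m-1\le\beta$ this follows from Lemma~\ref{lem:interp} and \eqref{eq:kl}, since $\kappa=m-1$. Otherwise $\kappa=\beta$, and it follows from the bound $\log 2$. Take $C_2=\max\{16,2C_1\}$. Then $\epsilon\ge c(\lambda/(mT))^\gamma$.

Let $N_z$ be the number of rounds with a query in $Q_z$, and let $O_z=\sum_t\mu_t(Q_z)$. Since $\sum_z(N_z/m+O_z)\le2T$, some $z$ satisfies
\[
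\E_0N_z\le2mTh^d,\qquad\E_0O_z\le2Th^d .
\]
Fix this $z$. By \eqref{eq:chain} and $\beta/\gamma=d+2\beta-2\kappa\ge1$,
\[
\KL(\Prob_0\|\Prob_{g_z})\le2C_1mT\,h^{\beta/\gamma}\le\lambda .
\]
The event $\mathcal E=\{O_z\le T/4\}$ has $\Prob_0(\mathcal E)\ge1-8h^d\ge1/2$. Data processing gives $\lambda\ge\Prob_0(\mathcal E)\log(1/\Prob_{g_z}(\mathcal E))-\log2$, and so
\begin{equation}\label{eq:event}
\Prob_{g_z}(\mathcal E)\ge e^{-2\lambda}/4 .
\end{equation}

Use the losses with perturbation $g_z$, and put $\Delta_t=\int f_t\,d\mu_t-f_t(z)\in[-2,2]$. Then $R_T\ge\sum_t\Delta_t$. The mean of $\Delta_t$, given the past and the learner's current choices, is
\begin{equation}\label{eq:mean}
\tfrac12\Big(g_z(z)-\int g_z\,d\mu_t\Big).
\end{equation}
This is at least $\epsilon(1-\mu_t(Q_z))/2\ge0$. On $\mathcal E$ these means sum to at least $3\epsilon T/8$.

Taking $\lambda=1$ in \eqref{eq:event} gives $\E R_T\ge cT(mT)^{-\gamma}$. For the other term in (a), let $f_t(x)$ be $\zeta_t$ times the first coordinate of $x$, with independent uniform signs $\zeta_t$. The expected payment is zero, so $\E R_T=\frac12\E|\sum_t\zeta_t|\ge c\sqrt T$. The worse of the two instances proves (a).

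For (b), take $\lambda=\frac12\log(1/(8\delta))$. Then $1\le\lambda\le T$ and $\lambda\ge\frac14\log(1/\delta)$, and \eqref{eq:event} gives $\Prob_{g_z}(\mathcal E)\ge2\delta$. By the Azuma--Hoeffding inequality, $\sum_t\Delta_t$ falls more than $\sqrt{8T\log(1/\delta)}$ below the sum of its conditional means with probability at most $\delta$. This proves (b).

\medskip\noindent\textbf{Part 3: the critical dimension.} Now $\kappa=m-1=d/2\ge1$. Let $L=\lfloor\log_2T/(2\beta)\rfloor$. If $L=0$, then $T$ is bounded and (c) follows from (a). Otherwise define, for each $z\in[0,1]^d$,
\[
g_z=\epsilon\sum_{j=1}^L\varphi_{z,2^{-j}},\qquad\epsilon=\frac{c_0}{\sqrt{TL}} .
\]
For small $c_0$ we have $\|g_z\|_\beta\le C\epsilon2^{L\beta}\le Cc_0\le1/2$.

Fix the queries $\mathbf x$. Let $\iota_j(z)$ be the indicator that some query is within $2^{-j-1}$ of $z$, so that $\int\iota_j(z)\,dz\le m2^{-jd}$. Interpolate $\epsilon\varphi_{z,2^{-j}}$ by Lemma~\ref{lem:interp} if $\iota_j(z)=1$, and by the zero polynomial otherwise. The sum $P$ of these interpolants agrees with $g_z$ at the queries. A sum of distinct terms $2^{j\kappa}$ is at most twice its largest term, and $2\kappa=d$. Hence
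\[
[P]^2\le C\epsilon^2\Big(\sum_{j=1}^L2^{j\kappa}\iota_j(z)\Big)^2\le4C\epsilon^2\sum_{j=1}^L2^{jd}\iota_j(z).
\]
The law $\Prob_0$ does not depend on $z$, so \eqref{eq:chain} and \eqref{eq:kl} give
\[
\int\KL(\Prob_0\|\Prob_{g_z})\,dz\le C\epsilon^2LT=Cc_0^2 .
\]
By the Pinsker and Jensen inequalities, for small $c_0$ the total variation distance between $\Prob_0$ and $\Prob_{g_z}$ is at most $1/4$ on average over $z$.

Put $\Phi_z=(\epsilon LT)^{-1}\sum_t\int g_z\,d\mu_t\in[0,1]$. For every $x$ we have $\int g_z(x)\,dz\le\epsilon\sum_{j\ge1}2^{-jd}\le\epsilon/3$. Thus $\int\E_0\Phi_z\,dz\le1/3$, and some $z$ has $\E_{g_z}\Phi_z\le1/3+1/4=7/12$. Formula \eqref{eq:mean} still applies, with $g_z(z)=\epsilon L$. For this $z$,
\[
\E R_T\ge\frac{\epsilon LT}{2}\big(1-\E_{g_z}\Phi_z\big)\ge\frac{5c_0}{24}\sqrt{TL},
\]
which proves (c).
\end{proof}

\section{Results and Discussion}
We now combine the two theorems and compare the resulting rates with those of Section~2.

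\subsection{One Evaluation vs Several Evaluations}
Let $\mathcal R^*_T$ be the infimum over learners of the supremum over adversaries of $\E R_T$.

\begin{corollary}\label{cor:main}
For all $d$ and $\beta$, and uniformly in $m\ge1$,
\[
\mathcal R^*_T=\widetilde\Theta\Big(\sqrt T+T\,(mT)^{-\beta/(d+2\beta-2\min\{\beta,m-1\})}\Big).
\]
This holds for i.i.d., oblivious and adaptive adversaries, with paid or free evaluations. For fixed $m$, we have $\mathcal R_T^*=\widetilde O(\sqrt T)$ if and only if $\beta\ge d/2$ and $m\ge\lceil d/2\rceil+1$.
\end{corollary}
\begin{proof}
The upper bound is Theorem~\ref{thm:upper} with $\delta=1/T$, together with $R_T\le2T$. The lower bound is Theorem~\ref{thm:lower}(a). Finally, $\gamma\ge1/2$ is equivalent to $\kappa\ge d/2$.
\end{proof}

While $m-1\le\min\{\beta,d/2\}$, the regret exponent is
\[
\frac{d'+\beta}{d'+2\beta},\qquad d'=d-2(m-1).
\]
This is the one-point exponent in dimension $d'$, so each extra evaluation removes two dimensions. In particular, given any $m$, the $(m+1)$-th evaluation strictly improves the exponent once $d$ and $\beta$ are large enough. For convex losses, no evaluation beyond the second changes the exponent of $T$.

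Above the critical dimension, the logarithm in Theorem~\ref{thm:upper} is also sharp. Suppose that $d>2\kappa$, that $m$ is fixed, and that $T$ is large. Since $\gamma<1/2$, Theorems~\ref{thm:upper} and~\ref{thm:lower}(b) show that the best regret bound that can hold with probability $1-1/T$ is
\[
\Theta\big(T^{1-\gamma}(\log T)^\gamma\big).
\]

\subsection{Benchmarking with the Existing Guarantees}
Table~\ref{tab} lists the exponent of $T$ in several cases.

\begin{table}[H]
\centering
\begin{tabular}{c|c|cccc}
 & Bound of \cite{eldowa} & \multicolumn{4}{c}{Minimax exponent (Corollary~\ref{cor:main})}\\
$(d,\beta)$ & any fixed $m\ge2$ & $m=1$ & $m=2$ & $m=3$ & $m=4$\\\hline
$(3,1)$ & $2/3$ & $4/5$ & $2/3$ & $2/3$ & $2/3$\\
$(3,2)$ & $2/3$ & $5/7$ & $\mathbf{3/5}$ & $\mathbf{1/2}$ & $\mathbf{1/2}$\\
$(4,2)$ & $3/4$ & $3/4$ & $\mathbf{2/3}$ & $\mathbf{1/2}$ & $\mathbf{1/2}$\\
$(6,3)$ & $5/6$ & $3/4$ & $\mathbf{7/10}$ & $\mathbf{5/8}$ & $\mathbf{1/2}$\\
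$(10,2)$ & $9/10$ & $6/7$ & $\mathbf{5/6}$ & $\mathbf{4/5}$ & $\mathbf{4/5}$
\end{tabular}
\caption{Regret exponents. The column $m=1$ is the classical one-point exponent. Bold entries improve on both that exponent and the earlier multi-point bound.}\label{tab}
\end{table}

For Lipschitz losses and $m=2$, the upper exponent is due to \cite{eldowa}. Our lower bound shows that it is optimal for every fixed $m\ge2$. Theorem~\ref{thm:lower}(c) shows further that in the plane their rate cannot be improved to $O(\sqrt T)$, whatever the smoothness $\beta\ge1$.

The result extends to Mat\'ern kernel bandits.

\begin{corollary}
Let the losses lie in the unit ball of the Mat\'ern reproducing kernel Hilbert space on $[0,1]^d$ with non-integer smoothness $\nu>0$. Then Corollary~\ref{cor:main} holds with $\beta=\nu$, with constants that may depend on the kernel.
\end{corollary}
\begin{proof}
We use two standard facts. This space consists of the restrictions of functions in the Sobolev space $H^{\nu+d/2}(\mathbb R^d)$, with an equivalent norm \cite{wendland}. For non-integer $\nu$, that Sobolev space embeds continuously in the H\"older space of order $\nu$ \cite{triebel}. The upper bound follows after rescaling the losses by a constant.

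The proof of Theorem~\ref{thm:lower}(a) needs only that polynomials have finite norm on the cube and that $\varphi_{z,h}$ has norm $O(h^{-\nu})$. The first follows by multiplying by a smooth cutoff. The second follows by rescaling the Fourier transform. So that proof applies after the constants are adjusted.
\end{proof}

For example, take $\nu=5/2$ and $d=4$. The optimal one-point exponent is $13/18$ \cite{zhang}. It becomes $9/14$ with two evaluations and $1/2$ with three.

The theorems also apply to global optimization with common random numbers.

\begin{corollary}
Let $f_1,\dots,f_T\in\cH_\beta$ be i.i.d.\ with unknown mean $f$, and suppose that each is evaluated at $m$ points, where $m$ is fixed and $d\ge2\kappa$. The minimax value of $\E f(\hat x)-\min f$, over methods that output a point $\hat x$, is $\widetilde\Theta(T^{-\gamma})$.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg} with $\delta=1/T$, and output a uniformly chosen played point. Its expected error is at most $\E R_T/T$, and $\gamma\le1/2$. For the lower bound, repeat Part 2 of the proof of Theorem~\ref{thm:lower} with $\lambda=1$ and $O_z=T\,\mathbf 1\{\hat x\in Q_z\}$. By \eqref{eq:event}, the output misses $Q_z$ with probability at least $e^{-2}/4$, and its error is then $\epsilon/2$.
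\end{proof}

When $m\ge\beta+1$ and $d\ge2\beta$, this error is $\widetilde\Theta(T^{-\beta/d})$. That is the classical rate for minimizing a single H\"older function from $T$ exact values, so the randomness of the objective then costs only logarithmic factors.

These results have three limitations. The bounds on expected regret match only up to logarithms: for $d=2(m-1)\le2\beta$, they leave a gap between $\sqrt{T\log T}$ and $\sqrt T(\log T)^{3/2}$. The constants and the grid size grow rapidly with $d$ and $\beta$. Finally, as is usual with multi-point feedback, the $m$ observations are exact values of one function. The weights in \eqref{eq:G} are polynomially large in $T$ when $k\ge2$, and we make no claim when each value carries its own independent noise.

\section{Conclusion}
We determined, up to logarithmic factors, the minimax regret of non-convex bandit optimization with $m$ evaluations per round, for every dimension and every H\"older smoothness. After reviewing the one-point and two-point methods, we extended the global gradient to higher orders by taking small steps along the chord between two sampled points. This cancels a Taylor polynomial at almost no cost in loss. We also proved an interpolation bound, which shows that no other placement of the points achieves a better exponent. In particular, $\lceil d/2\rceil+1$ evaluations are necessary and sufficient for $\widetilde O(\sqrt T)$ regret when $\beta\ge d/2$. The exact logarithmic factor in the critical dimension, and adaptation to unknown smoothness, remain open.

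\end{document}
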